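# An order-optimal mixing time for Lipschitz divergence-free diffusions using tuned sine shears

Claude

*Autonomous unpublished manuscript*

## Abstract

Score estimators based on the Bismut–Elworthy–Li formula favor a forward diffusion on the torus $\mathbb T^d$ whose drift is divergence-free, mixes quickly and stretches slowly. We study how far these requirements are compatible in high dimension. Among time-dependent divergence-free drifts with Lipschitz constant $L$ and additive noise $\sigma$, we prove that the smallest total variation mixing time is of order $L^{-1}\log(L\sigma^{-2}\log d)$, provided that $d$ and $L/\sigma^2$ exceed absolute constants. For fixed $L$ and $\sigma$ this is $\log\log d$, against $\log d$ for Brownian motion. The upper bound uses *tuned sine shears*, in which an exact cancellation forces every nonconstant Fourier mode to reach high frequency. We also prove three obstructions in large dimension. If $L\le\sigma^2/40$, the optimum is of order $\sigma^{-2}\log d$. Steady drifts with zero mean, including the generalized ABC flow, need at least a power of $\log d$. Finally, any drift with zero mean needs time at least of order $\log d$ for most values of its amplitude.

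## 1 Introduction

The forward diffusion

$$dX_t=f(t,X_t)\,dt+\sigma\,dW_t \tag{1}$$

of a score-based generative model has to erase its initial distribution (Song et al., 2021). The time it needs is the length of the interval on which the score $s(t,x)=\nabla_x\log p(t,x)$ must be learned. For Brownian motion on $\mathbb T^d$, this time is of order $\log d$. On $\mathbb R^d$, Brešar and Mijatović (2024) showed that drifts satisfying a directional growth condition cannot substantially improve on the Ornstein–Uhlenbeck process.

Sun et al. (2026) estimate the score at single points with the Bismut–Elworthy–Li (BEL) formula. Their variance analysis leads to divergence-free drifts on the torus, and to a conflict: stirring accelerates mixing, but it also expands the tangent flow that enters the BEL weight. If the two effects have exponential rates $r_m$ and $r_e$, they predict that mixing to accuracy $\varepsilon$ costs a weight with second moment about $\varepsilon^{-r_e/r_m}$. For a generalized Arnold–Beltrami–Childress (ABC) flow, they find numerically that both rates are stable for $3\le d\le10$. This leaves two questions. Can the mixing time stay bounded as $d$ grows? How much mixing can a fixed amount of stretching produce?

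Acceleration by incompressible drifts has mostly been studied in fixed dimension (Constantin et al., 2008). There, suitable smooth flows mix in the optimal time $O(|\log\sigma|)$ as $\sigma\to0$ (Cooperman et al., 2025; Melzi, 2026). Running these flows on groups of coordinates still gives a bound of order $\log d$ on $\mathbb T^d$.

In the other direction, a solution of the advection–diffusion equation with Lipschitz drift decays at most doubly exponentially (Poon, 1996; Miles and Doering, 2018). That rate is attained when diffusion alternates with a hyperbolic toral automorphism (Feng and Iyer, 2019), but no drift generates such a map. In continuous time, Rowan (2025) attained it for one chosen solution with a merely bounded drift. With a Lipschitz drift he obtained the rate $e^{-ct^2}$, again for one solution.

In this work, we determine the optimal mixing time over Lipschitz divergence-free drifts, up to absolute constants, when $d$ is large and the Péclet number $L/\sigma^2$ is either large or small. The mixing time cannot stay bounded in $d$. At large Péclet number, however, it can be reduced from $\log d$ to $\log\log d$. The main step is a time-periodic trigonometric drift under which *all* mean-zero data decay doubly exponentially, over a time window of length proportional to $\log d$. For fixed $L$ and $\sigma$, its mixing rate is at least of order $\sqrt d/\log d$, while its expansion rate stays below $2L$. Because the window depends on $d$, this does not settle the fixed-dimension questions of Rowan (2025).

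The construction adapts the wide trail strategy of block cipher design (Daemen and Rijmen, 2001) and the unique neighbor argument for expander codes (Sipser and Spielman, 1996). A related growth of supports makes certain noisy quantum circuits lose their input at depth $\mathrm{poly}(\log\log n)$ (Quek et al., 2024). Those settings have exact algebraic operations, whereas in (1) the drift is smooth and the noise never stops. We recover exactness by tuning the shear amplitudes to a real zero of a Feynman–Kac expectation. Frequency $\ell$ needs an amplitude proportional to $1/\ell$. Since $\sum\ell^{-2}<\infty$, any number of frequencies can be handled with one bound on the Lipschitz constant.

## 2 Methodology

### 2.1 Optimal mixing time of the forward process

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $u$ be the uniform probability measure on $\mathbb T^d$. All densities are taken with respect to $u$. For $L>0$, let $\mathcal F_d(L)$ be the class of drifts, smooth in $x$ and piecewise continuous in $t$, such that

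$$\nabla\cdot f=0,\qquad \sup_{t,x}\|\nabla f(t,x)\|\le L .$$

Here $\|\cdot\|$ is the Euclidean operator norm. We write $\mathrm{Pe}=L/\sigma^2$.

Let $p_t(x,y)$ be the transition density of (1) from time $0$ to time $t$, and let $P_tg(x)=\mathbb E_x\,g(X_t)$. The measure $u$ is invariant, so the distance to $u$ is nonincreasing. The mixing time is

$$t_{\rm mix}(f)=\inf\Bigl\{t:\ \sup_x\|P_t(x,\cdot)-u\|_{\rm TV}\le\tfrac14\Bigr\}.$$

**Theorem 2.1 (Optimal mixing time).** There are absolute constants $C$ and $d_0$ such that the following hold for all $d\ge d_0$ and $L,\sigma>0$.

(a) Every $f\in\mathcal F_d(L)$ satisfies
$$t_{\rm mix}(f)\ge\frac1{2L}\log\bigl(1+\mathrm{Pe}\log d\bigr).$$

(b) Assume $\mathrm{Pe}\ge C$. Let $\varepsilon=1/d$, or let $0<\varepsilon<1/d$ with $\mathrm{Pe}\log(1/\varepsilon)\le\sqrt d/5$. Then there are $f\in\mathcal F_d(L)$ and $T$ such that
$$\sup_{x,y}|p_T(x,y)-1|\le\varepsilon,\qquad T\le\frac CL\log\Bigl(\mathrm{Pe}\log\frac1\varepsilon\Bigr).$$

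(c) If $\mathrm{Pe}\le1/40$, every $f\in\mathcal F_d(L)$ satisfies $t_{\rm mix}(f)\ge\frac19\sigma^{-2}\log d$. The zero drift satisfies $t_{\rm mix}(0)\le3\sigma^{-2}\log d$.

The proof is in Appendix B.5. Thus, for $d\ge d_0$ and with absolute implied constants,

$$\inf_{f\in\mathcal F_d(L)}t_{\rm mix}(f)\asymp
\begin{cases}
\sigma^{-2}\log d, & \mathrm{Pe}\le1/40,\\[2pt]
L^{-1}\bigl(\log\mathrm{Pe}+\log\log d\bigr), & \mathrm{Pe}\ge C.
\end{cases}$$

### 2.2 Tuned sine shears

The drift is built from one number and one matrix. Let $U$ be uniform on $\mathbb T$, let $W$ be an independent scalar Brownian motion, and define

$$\chi_\nu(\xi)=\mathbb E\exp\Bigl(i\xi\int_0^1\sin(U+\sqrt\nu\,W_s)\,ds\Bigr).$$

**Proposition 2.2.** For every $0<\nu\le1/64$ there is $z\in(0,3)$ with $\chi_\nu(z)=\chi_\nu(-z)=0$.

**Proposition 2.3.** Let $M\ge1$ and $n\ge1024M^2$ be integers. There is a real $n\times n$ matrix $A$ with $\|A\|\le40$, having at most $13\sqrt M$ nonzero entries in each row, with the following property. For every $k\in\mathbb Z^n$ with $|k|^2\le M$, at least $3|\operatorname{supp}k|$ entries of $A^\top k$ equal $\pm1$.

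These are proved in Appendices B.1 and B.2.

Suppose that $\mathrm{Pe}\ge7680$ and $d=2n\ge2048$. Set

$$\tau=\frac{120}L,\qquad \nu=\sigma^2\tau=\frac{120}{\mathrm{Pe}}\le\frac1{64},\qquad M=\Bigl\lfloor\frac{\sqrt n}{32}\Bigr\rfloor,$$

and take $z$ and $A$ from the two propositions. For $(x,y)\in\mathbb T^n\times\mathbb T^n$, the *tuned sine shear* is the $2\tau$-periodic drift

$$f(t,x,y)=\frac z\tau
\begin{cases}
(A\sin y,\ 0), & 0\le t<\tau,\\
(0,\ A\sin x), & \tau\le t<2\tau,
\end{cases}\tag{2}$$

where the sine acts coordinatewise. It is divergence-free, and its Lipschitz constant is at most $z\|A\|/\tau\le L$.

Let $L_0^2$ be the mean-zero subspace of $L^2(u)$. We define the mixing rate by $r_m=-\limsup_{t\to\infty}t^{-1}\log\|P_t\|_{L_0^2\to L_0^2}$.

**Theorem 2.4 (Doubly exponential decay of all data).** Let $\mathrm{Pe}\ge7680$ and $d=2n\ge2048$. For the drift (2) and every integer $N\ge1$,

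$$\|P_{2N\tau}\|_{L^2_0\to L^2_0}\le2N\exp\Bigl(-\frac\nu2\min\{2^{N-1},M\}\Bigr).$$

In particular, for fixed $L,\sigma$ and all sufficiently large even $d$, we have $r_m\ge c\,\sigma^2\sqrt d/\log d$ with an absolute constant $c>0$.

The proof is in Appendix B.3, and its mechanism is as follows. During the first half-period, the mode $e^{ik\cdot x}$ acquires a random phase from each coordinate $y_v$. If $(A^\top k)_v=\pm1$, this phase factor has mean exactly zero, so $y_v$ must carry a nonzero frequency before or after the step. The number of active coordinates then doubles at every step, either forward or backward in time, until the squared frequency reaches $M$.

### 2.3 Score estimation with tuned shears

For $f\in\mathcal F_d(L)$ and a positive continuous initial density $p_0$, the representation of Sun et al. (2026) reads

$$s(t,x)=\frac{\mathbb E[p_0(Y_t)H_t]}{\mathbb E[p_0(Y_t)]},\qquad H_t=\frac1{\sigma t}\int_0^tJ_s^\top dW_s .$$

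Here $dY_s=-f(t-s,Y_s)\,ds+\sigma\,dW_s$, $Y_0=x$, and $J_s=\partial_xY_s$. Since $\|J_s\|\le e^{Ls}$, the exponential growth rate $r_e$ of $\mathbb E|H_t|^2$ is at most $2L$. At fixed $\mathrm{Pe}\ge7680$, Theorem 2.4 therefore gives $r_e/r_m=O(d^{-1/2}\log d)$. Theorem 2.1(b) gives a nonasymptotic statement.

**Corollary 2.5.** Under the assumptions of Theorem 2.1(b), take its drift and switch it off after time $T$. For every initial distribution and all $t\ge T+1/L$,

$$\sup_x|s(t,x)|\le2\varepsilon\sqrt{\mathrm{Pe}} .$$

For all $t>0$, all $x$ and all unit vectors $v$,

$$\mathbb E\bigl[(H_t\cdot v)^2\bigr]\le\frac1{\sigma^2t}\Bigl(\mathrm{Pe}\log\frac1\varepsilon\Bigr)^{2C}.$$

See Appendix B.6 for the proof. In this range of $\varepsilon$, the power of $1/\varepsilon$ in the cost of the weight is replaced by a power of $\log(1/\varepsilon)$.

## 3 Analysis of other drifts and implementation

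### 3.1 Steady drifts and the ABC flow

We next show that the drift (2) needs both its time dependence and its tuning. Both facts follow from a sector condition. Deducing such a condition from a bounded stream matrix is standard (Komorowski et al., 2012). What we need is a bound that is independent of $d$.

**Proposition 3.1.** Let $f$ be a smooth divergence-free field on $\mathbb T^d$ with $\int f\,du=0$ and $\|\nabla f\|\le L$. For all complex-valued $g,h\in H^1(\mathbb T^d)$,

$$\Bigl|\int\bar h\,f\cdot\nabla g\,du\Bigr|\le5L\,\|\nabla g\|_2\|\nabla h\|_2 .$$

**Theorem 3.2 (Steady drifts).** Let $d\ge d_0$, and let $f\in\mathcal F_d(L)$ be independent of time and have zero mean. Then

$$t_{\rm mix}(f)\ge\frac1{L+\sigma^2}\Bigl(\frac{\log d}8\Bigr)^{\beta},\qquad \beta=\frac2\pi\arctan\frac1{10\,\mathrm{Pe}} .$$

The proofs are in Appendices B.4 and B.7.

The generalized ABC drift $f_i=\sin x_{i-1}+\cos x_{i+1}$ satisfies these hypotheses with $L=2$. At every noise level, its mixing time therefore grows at least like a power of $\log d$. This is consistent with the stable rates measured by Sun et al. (2026), which concern one observable. Total variation accumulates the memory of all $d$ coordinates.

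### 3.2 Untuned amplitudes

**Theorem 3.3 (Tuning is necessary).** Let $d\ge d_0$, and let $f\in\mathcal F_d(L)$ have zero spatial mean at all times. There is a constant $\Gamma$, depending only on $\mathrm{Pe}$, such that for every $\eta>0$,

$$\operatorname{Leb}\bigl\{a\in[0,1]:\ t_{\rm mix}(af)<\eta\,\sigma^{-2}\log d\bigr\}\le\Gamma\eta .$$

The proof, in Appendix B.8, uses subharmonicity in a complex parameter, in the spirit of Herman (1983). It follows that, for fixed $L$ and $\sigma$, such drifts can mix in time $o(\log d)$ only on a vanishing fraction of amplitudes.

### 3.3 Practical implementation

**Sparsity.** The drift of Theorem 2.1(b) does not depend on the data. At any time, each coordinate is driven by $O(\sqrt{\mathrm{Pe}\log(1/\varepsilon)})$ others.

**Precision.** This drift satisfies $|f|\le L\sqrt d$. By Girsanov's theorem and Pinsker's inequality, a relative amplitude error $\delta$ changes the law of $X_T$ by at most $\delta L\sqrt{dT}/(2\sigma)$ in total variation. For fixed $L$ and $\sigma$, it is thus enough to tune $O(\log d)$ bits to retain mixing time $O(\log\log d)$.

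**Scope.** Our constants are large, and we make no claim about performance in moderate dimension. The results concern the time horizon and the BEL weight. They do not reduce the overlap factor $\mathbb E[p_0(Y_t)^2]/\mathbb E[p_0(Y_t)]^2$, which is the other source of variance identified by Sun et al. (2026).

## 4 Conclusion

We determined the optimal mixing time of Lipschitz divergence-free diffusions on high-dimensional tori, up to absolute constants, at large and at small Péclet number. Its dependence on the dimension is $\log\log d$ in the first regime and $\log d$ in the second. Among drifts with zero mean, the faster order requires both time dependence and a tuned amplitude.

Three questions remain open. We have not located the transition between the two regimes. We do not know whether a steady drift can mix in time $o(\log d)$. Our lower bounds also use incompressibility, and we do not know whether they hold for all Lipschitz drifts.

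## Appendix A: Probability preliminary

### A.1 Standing assumptions and cited results

A drift is a piecewise continuous map from $[0,\infty)$ to $C^\infty(\mathbb T^d;\mathbb R^d)$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(u)$, and $P_{s,t}$ for the transition operator from time $s$ to time $t$. For smooth $g$, the function $\theta(s)=P_{t-s,t}\,g$ solves

$$\partial_s\theta=\tfrac{\sigma^2}2\Delta\theta+b\cdot\nabla\theta,\qquad b(s,\cdot)=f(t-s,\cdot),\tag{3}$$

with $\theta(0)=g$ and $\theta(t)=P_tg$.

Besides textbook facts, we use two published results.

**Theorem A.1 (Kyng et al., 2020).** For any vectors $v_1,\dots,v_m\in\mathbb R^q$ there are signs $\epsilon_j\in\{\pm1\}$ such that

$$\Bigl\|\sum_j\epsilon_jv_jv_j^\top\Bigr\|\le4\Bigl\|\sum_j(v_jv_j^\top)^2\Bigr\|^{1/2}.$$

**Theorem A.2 (Cooperman et al., 2025, Theorems 1.1 and 1.3 and Corollary 1.7, rescaled).** On $\mathbb T^2$, let the drift alternate on unit time intervals between $(2\pi\sin(x_2-\zeta_j),0)$ and $(0,2\pi\sin(x_1-\zeta_j))$, with independent uniform phases $\zeta_j$. There are constants $\gamma,D,\nu_0>0$ such that, when $\sigma^2=\nu\le\nu_0$,

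$$\sup_{x,y}|p_t(x,y)-1|\le D_\nu\,\nu^{-2}e^{-\gamma t}\qquad(t\ge3).$$

Here $D_\nu$ is a function of the phases with $\mathbb ED_\nu\le D$.

For each $\nu$ we fix phases with $D_\nu\le D$ and call the resulting drift the *planar mixer*. It achieves $\sup|p_t-1|\le\eta$ in time $O(\log(1/(\nu\eta)))$, for every $\eta\le1/2$.

### A.2 A criterion for slow mixing

Put $g_i(x)=\sqrt2\cos x_i$ and

$$F(t)=\frac1d\sum_{i=1}^d\|P_tg_i\|_2^2,\qquad V(t)=\sigma^2\int_0^te^{2Ls}\,ds,\qquad t_0=\frac1{L+\sigma^2}.$$

Part (i) below is the argument of Poon (1996) and Miles and Doering (2018). Part (ii) uses a distinguishing statistic, as in Wilson (2004).

**Lemma A.3.** Let $f\in\mathcal F_d(L)$.

(i) For all $t$, $F(t)\ge e^{-V(t)}$.

(ii) If $d\ge d_0$, $F(t)\ge d^{-1/2}$ and $V(t)\le d^{1/4}$, then $t_{\rm mix}(f)\ge t$. The condition on $V$ holds whenever $t\le\frac18t_0\log d$.

*Proof.* (i) Solve (3) with $g=g_i$. Incompressibility gives

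$$\frac d{ds}\|\theta\|_2^2=-\sigma^2\|\nabla\theta\|_2^2,\qquad
\frac d{ds}\|\nabla\theta\|_2^2=-\sigma^2\|\Delta\theta\|_2^2+2\int\nabla\theta\cdot(\nabla b)\nabla\theta\,du .$$

While $\theta\ne0$, let $\Lambda=\|\nabla\theta\|_2^2/\|\theta\|_2^2$. Since $\|\nabla\theta\|_2^2\le\|\theta\|_2\|\Delta\theta\|_2$,

$$\Lambda'\le2L\Lambda-\sigma^2\Bigl(\frac{\|\Delta\theta\|_2^2}{\|\theta\|_2^2}-\Lambda^2\Bigr)\le2L\Lambda .$$

As $\Lambda(0)=1$, we get $\Lambda(s)\le e^{2Ls}$ and $\|\theta(s)\|_2^2\ge e^{-V(s)}$. In particular $\theta$ never vanishes, and (i) follows.

(ii) Choose $x$ such that the vector $m=(P_tg_i(x))_{i\le d}$ satisfies $|m|^2\ge dF(t)$. Let $\phi=\sum_im_ig_i$, so that $|\nabla\phi|^2\le2|m|^2$. Under $u$, the function $\phi$ has mean $0$ and variance $|m|^2$.

Under $P_t(x,\cdot)$ its mean is $|m|^2$. Synchronous coupling gives $|\nabla P_{s,t}\phi|\le e^{L(t-s)}\sup|\nabla\phi|$. Itô's isometry, applied to the martingale $P_{s,t}\phi(X_s)$, therefore bounds its variance by $2V(t)|m|^2$.

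Applying Chebyshev's inequality to the event $\{\phi>|m|^2/2\}$ under both measures gives

$$\|P_t(x,\cdot)-u\|_{\rm TV}\ge1-\frac{4+8V(t)}{|m|^2}\ge1-\frac{4+8d^{1/4}}{d^{1/2}}>\frac14$$

for $d\ge d_0$. The last claim follows from $V(t)\le\sigma^2te^{2Lt}\le e^{2t/t_0}$. ∎

## Appendix B: Proof of theorems

### B.1 Proof of Proposition 2.2

Replacing $U$ by $U+\pi$ changes the sign of the integral, so $\chi_\nu$ is real and even. It is continuous, and $\chi_\nu(0)=1$. The function $\chi_0$ is the Bessel function of order zero, and its alternating series gives

$$\chi_0(3)\le1-\frac94+\frac{81}{64}-\frac{81}{256}+\frac{729}{16384}<-\frac14 .$$

Moreover,

$$|\chi_\nu(3)-\chi_0(3)|\le3\sqrt\nu\int_0^1\mathbb E|W_s|\,ds\le2\sqrt\nu\le\frac14 .$$

Hence $\chi_\nu(3)<0$, and $\chi_\nu$ has a zero in $(0,3)$. ∎

### B.2 Proof of Proposition 2.3

*The graph.* Let $K=\lfloor\sqrt M\rfloor$. For each $\ell=1,\dots,K$, draw $13$ uniform perfect matchings between $n$ rows and $n$ columns, all independently. Give their edges the label $\ell$ and the weight $w_e=1/\ell$. Parallel edges are kept distinct.

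Fix $k\ne0$ with $|k|^2\le M$. Regard its support $S$ as a set of rows, of size $s\le M$. Call an edge at $i\in S$ *tuned* if its label is $|k_i|$. Since $1\le|k_i|\le K$, there are exactly $13s$ tuned edges.

Reveal the untuned edges at $S$ first, and then the tuned edges one at a time. Call a tuned edge a *collision* if an earlier revealed edge has already reached its column. Given the past, its column is uniform among at least $n-s$ columns, and at most $13Ks$ columns have been reached. The conditional probability of a collision is thus at most $q=26KM/n$. The probability of at least $5s$ collisions is at most $2^{13s}q^{5s}$.

There are at most $(2Kn)^s$ vectors $k$ with support size $s$, and

$$2Kn\cdot2^{13}q^5\le2^{14}\,26^5\,(M^2/n)^4\le2^{-26}\,26^5<\tfrac14 .$$

Since $\sum_{s\ge1}4^{-s}<1$, we can fix a graph in which every such $k$ has fewer than $5s$ collisions.

Suppose that a tuned edge shares its column with another edge from $S$. Either it is a collision, or it was the first to reach that column and a later tuned edge collides there. There are therefore at most $10s$ such edges. Each of the remaining tuned edges, of which there are at least $3s$, is the only edge from $S$ to its column.

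*The signs.* For signs $\epsilon_e$, set

$$A=\sum_{e=(i,j)}\epsilon_ew_e\,\mathbf e_i\mathbf e_j^\top .$$

Each row has at most $13K$ nonzero entries. If a tuned edge $e=(i,j)$ is the only edge from $S$ to $j$, then $(A^\top k)_j=\epsilon_ek_i/|k_i|=\pm1$. The required property thus holds for every choice of signs.

Apply Theorem A.1 to $v_e=\sqrt{w_e}\,(\mathbf e_i+\mathbf e_{n+j})\in\mathbb R^{2n}$. We have

$$(v_ev_e^\top)^2\preceq4w_e^2\bigl(\mathbf e_i\mathbf e_i^\top+\mathbf e_{n+j}\mathbf e_{n+j}^\top\bigr),$$

so $\|\sum_e(v_ev_e^\top)^2\|\le4\cdot13\cdot\pi^2/6<100$. For suitable signs, $\|\sum_e\epsilon_ev_ev_e^\top\|\le40$. Since $A$ is an off-diagonal block of this matrix, $\|A\|\le40$. ∎

### B.3 Proof of Theorem 2.4

Measure time in units of $\tau$, so that the noise variance is $\nu$. Write $P_{2N\tau}=S_1\cdots S_{2N}$, where $S_j$ is the transition operator of the $j$-th half-period. Each $S_j$ is a contraction of $L^2(u)$, and both $S_j$ and its adjoint fix the constants.

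*One step.* For odd $j$ the block $x$ is sheared, while $y$ is a Brownian motion. Hence

$$S_j\bigl[e^{ik\cdot x}g(y)\bigr]=e^{-\nu|k|^2/2}e^{ik\cdot x}\,
\mathbb E\Bigl[g(y+\sqrt\nu W_1)\prod_{v=1}^ne^{\,iz(A^\top k)_v\int_0^1\sin(y_v+\sqrt\nu W^v_s)\,ds}\Bigr].\tag{4}$$

For even $j$ the blocks exchange roles. Thus $S_j$ preserves the frequency $k$ of the sheared block, and its norm on the corresponding subspace is at most $e^{-\nu|k|^2/2}$.

By (4), the matrix element of $S_j$ between frequencies $l$ and $l'$ of the other block is a product over $v$. If $l_v=l'_v=0$, the $v$-th factor equals $\chi_\nu(z(A^\top k)_v)$, which vanishes when $(A^\top k)_v=\pm1$. For $|k|^2\le M$, Proposition 2.3 therefore shows that a nonzero matrix element requires

$$|\operatorname{supp}l|+|\operatorname{supp}l'|\ge3|\operatorname{supp}k|.\tag{5}$$

*Truncation.* Let $R=\min\{2^{N-1},M\}$. Let $\Pi_j$ project onto the Fourier modes whose frequency $k$ in the block sheared at step $j$ satisfies $|k|^2<R$. Then $\Pi_j$ commutes with $S_j$, and $\|S_j-\Pi_jS_j\|\le e^{-\nu R/2}$. Telescoping gives

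$$\bigl\|S_1\cdots S_{2N}-(\Pi_1S_1)\cdots(\Pi_{2N}S_{2N})\bigr\|\le2Ne^{-\nu R/2}.$$

It remains to show that the truncated product vanishes on $L_0^2$.

*No path stays at low frequency.* A matrix element of the truncated product between nonconstant modes is a finite sum over sequences $k^0,\dots,k^{2N+1}\in\mathbb Z^n$. Step $j$ preserves $k^j$ and connects $k^{j-1}$ with $k^{j+1}$. Consider a nonzero term, and put $s_j=|\operatorname{supp}k^j|$. By the truncation and (5),

$$s_j\le|k^j|^2<R,\qquad s_{j-1}+s_{j+1}\ge3s_j\qquad(1\le j\le2N).$$

Also $(s_N,s_{N+1})\ne(0,0)$, because no $S_j$ connects the constant mode with another mode.

If $s_{N+1}\ge s_N$, then $s_{N+1}\ge1$. By induction, $s_{j+1}\ge3s_j-s_{j-1}\ge2s_j$ for $N+1\le j<2N$. This gives $s_{2N}\ge2^{N-1}\ge R$, a contradiction. If $s_N>s_{N+1}$, the same argument in the opposite direction gives $s_1\ge R$. Every term is therefore zero, and the norm bound follows.

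Finally, take $N=\lceil\log_2M\rceil+1$. Periodicity gives

$$r_m\ge\frac{\sigma^2M}{4N}-\frac{\log(2N)}{2N\tau},$$

which proves the last statement. ∎

### B.4 Proof of Proposition 3.1

Let $q_s(y)=1+2\sum_{k\ge1}e^{-k^2s}\cos ky$ be the heat kernel on $\mathbb T$, and let $Z_1,\dots,Z_d$ be independent with density $q_s$. For a smooth scalar function $\phi$ we have $\mathbb E[\partial_i\phi(x+Z)/q_s(Z_i)]=0$, because a derivative integrates to zero over the circle. Hence

$$\partial_ie^{s\Delta}\phi(x)=\mathbb E\bigl[(1-1/q_s(Z_i))\,\partial_i\phi(x+Z)\bigr].$$

For $s\ge2$ we have $|q_s-1|\le2.01e^{-s}$, and so $|1-1/q_s|\le3e^{-s}$. The multiplier acts diagonally on $\nabla\phi$. Thus

$$\sup|\nabla e^{s\Delta}\phi|\le3e^{-s}\sup|\nabla\phi|\qquad(s\ge2).$$

For $s\le2$ we use $\sup|\nabla e^{s\Delta}\phi|\le\sup|\nabla\phi|$.

Let $w=\int_0^\infty e^{s\Delta}f\,ds$, so that $-\Delta w=f$ and $\nabla\cdot w=0$. Applying these bounds to $\phi=v\cdot f$ for unit vectors $v$ gives $\|\nabla w\|\le(2+3e^{-2})L\le\frac52L$.

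The matrix $\Psi_{ij}=\partial_iw_j-\partial_jw_i$ is antisymmetric. It satisfies $\|\Psi\|\le5L$ and $f_i=\sum_j\partial_j\Psi_{ij}$. Integration by parts and antisymmetry yield

$$\int\bar h\,f\cdot\nabla g\,du=-\int\sum_{i,j}\Psi_{ij}\,\partial_ig\,\partial_j\bar h\,du .$$

The Cauchy–Schwarz inequality completes the proof. ∎

### B.5 Proof of Theorem 2.1

**Part (a).** At $t=\frac1{2L}\log(1+\mathrm{Pe}\log d)$ we have $V(t)=\frac12\log d$. Lemma A.3(i) gives $F(t)\ge d^{-1/2}$, and Lemma A.3(ii) applies.

**Part (b).** Measure time in units of $\tau=120/L$. The Lipschitz bound becomes $120$, and the noise variance becomes $\nu=120/\mathrm{Pe}$. Take $C$ large enough that $\nu\le\min\{\nu_0,1/64\}$. Set

$$B=\nu^{-1}\log(1/\varepsilon),\qquad M=\lceil10B\rceil,\qquad n=1024M^2 .$$

Then $B\ge64$ and $2n\le(500B)^2$. It suffices to reach accuracy $\varepsilon$ in time $O(\log B)$. Running drifts simultaneously on disjoint groups of coordinates preserves both incompressibility and the Lipschitz bound.

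*Step 1: one block.* We find a dimension $d_1\le d$ and a drift on $\mathbb T^{d_1}$ whose transition density is within $\varepsilon^3$ of $1$ after time $O(\log B)$.

Suppose first that $2n>d$. Then $\sqrt d<500B$, so $\mathrm{Pe}\log(1/\varepsilon)>\sqrt d/5$ and the hypothesis forces $\varepsilon=1/d$. Take $d_1=2$ and run the planar mixer to accuracy $d^{-3}$. This takes time $O(\log(d^3/\nu))=O(\log B)$.

Suppose now that $2n\le d$, and take $d_1=2n$. Let $Q$ be the transition operator obtained by running the planar mixer on $n$ disjoint pairs, to accuracy $1/n$. This takes time $O(\log(n/\nu))=O(\log B)$. The kernel of $Q$ is doubly stochastic and is bounded by $(1+1/n)^n\le e$. Hence

$$\|Q\|_{L^1\to L^2}\le\sqrt e,\qquad\|Q\|_{L^2\to L^\infty}\le\sqrt e .$$

Let $P$ be the transition operator of $N=\lceil\log_2M\rceil+1$ periods of the tuned shear, and let $\Pi_0$ be the projection onto constants. Run $Q$, then $P$, then $Q$. Since $QPQ-\Pi_0=Q(P-\Pi_0)Q$, Theorem 2.4 shows that the resulting density satisfies

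$$\sup|p-1|=\|Q(P-\Pi_0)Q\|_{L^1\to L^\infty}\le2eNe^{-\nu M/2}\le6N\varepsilon^5\le\varepsilon^3 .$$

The last step uses $6N\le d^2\le\varepsilon^{-2}$. The total time is $O(\log B)$.

*Step 2: all coordinates.* Let $d'=d_1\lfloor d/d_1\rfloor\ge d/2$. Since $d\varepsilon^3\le\varepsilon^2$, the product of the block drifts has a transition density on $\mathbb T^{d'}$ within $2\varepsilon^2$ of $1$. Run this product on the first $d'$ coordinates and then on the last $d'$ coordinates, with zero drift on the unused ones.

After the first run, the law lies between $1-2\varepsilon^2$ and $1+2\varepsilon^2$ times a probability measure under which the first $d-d'$ coordinates are uniform and independent of the rest. Applied to that measure, the second run keeps these coordinates uniform and independent of the rest. It also brings the density of the last $d'$ coordinates within $2\varepsilon^2$ of $1$. Thus

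$$(1-2\varepsilon^2)^2\le p_T(x,y)\le(1+2\varepsilon^2)^2,$$

and $|p_T-1|\le5\varepsilon^2\le\varepsilon$.

**Part (c).** Subtracting $\int_0^t\int f(s,\cdot)\,du\,ds$ from $X_t$ changes neither the Lipschitz bound nor the distance to $u$. We may therefore assume that $f$ has zero spatial mean.

Solve (3) with $g=g_i$. Write $\theta=\theta_1+\theta_2$, where $\theta_1$ contains the frequencies with $|k|^2=1$ and $\theta_2$ those with $|k|^2\ge2$. Let $E=\|\theta_1\|_2^2-\|\theta_2\|_2^2$. Since $b\cdot\nabla$ is antisymmetric,

$$E'=-\sigma^2\|\theta_1\|_2^2+\sigma^2\|\nabla\theta_2\|_2^2+4\langle\theta_1,b\cdot\nabla\theta_2\rangle .$$

By Proposition 3.1 and $L\le\sigma^2/40$, the last term has absolute value at most

$$20L\|\theta_1\|_2\|\nabla\theta_2\|_2\le\tfrac{\sigma^2}4\bigl(\|\theta_1\|_2^2+\|\nabla\theta_2\|_2^2\bigr).$$

Using $\|\nabla\theta_2\|_2^2\ge2\|\theta_2\|_2^2$, we obtain

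$$E'\ge-\tfrac54\sigma^2\|\theta_1\|_2^2+\tfrac32\sigma^2\|\theta_2\|_2^2\ge-\tfrac54\sigma^2E .$$

As $E(0)=1$ and $\|\theta\|_2^2\ge E$, we have $F(t)\ge e^{-5\sigma^2t/4}$. Lemma A.3(ii) then applies at $t=\frac18t_0\log d\ge\frac19\sigma^{-2}\log d$.

For $f=0$ the density is a product of $d$ kernels $q_{\sigma^2t/2}$. At $t=3\sigma^{-2}\log d$ each factor is within $3d^{-3/2}$ of $1$, so the product is within $1/4$ of $1$ for $d\ge d_0$. ∎

### B.6 Proof of Corollary 2.5

For every initial law and every $t\ge T$, the density satisfies $|p(t,\cdot)-1|\le\varepsilon$. Let $h=1/L$ and $t\ge T+h$. Gaussian integration by parts gives, for a unit vector $v$,

$$v\cdot\nabla p(t,x)=\frac1{\sigma h}\,\mathbb E\bigl[(p(t-h,x+\sigma W_h)-1)\,v\cdot W_h\bigr].$$

Hence $|\nabla p|\le\varepsilon/(\sigma\sqrt h)=\varepsilon\sqrt{\mathrm{Pe}}$. Since $p\ge1/2$, the score bound follows.

The drift acts for time at most $T$, so $\|J_s\|\le e^{LT}$. Itô's isometry gives $\mathbb E[(H_t\cdot v)^2]\le e^{2LT}/(\sigma^2t)$, and we substitute the bound on $T$. ∎

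### B.7 Proof of Theorem 3.2

The generator $\mathcal A=\frac{\sigma^2}2\Delta+f\cdot\nabla$ is a first-order perturbation of the Laplacian, so $P_w=e^{w\mathcal A}$ is holomorphic for $\operatorname{Re}w>0$. The quantity $\langle f\cdot\nabla g,g\rangle$ is purely imaginary. Proposition 3.1 therefore gives

$$\operatorname{Re}\bigl(e^{i\varphi}\langle\mathcal Ag,g\rangle\bigr)\le\Bigl(-\frac{\sigma^2}2\cos\varphi+5L|\sin\varphi|\Bigr)\|\nabla g\|_2^2\le0\qquad\text{for }|\varphi|\le\frac{\pi\beta}2 .$$

Thus $P_w$ is a contraction on the closed sector $|\arg w|\le\pi\beta/2$. The formula

$$F(w)=\frac1d\sum_i\int(P_wg_i)^2\,du$$

extends $F$ continuously to this sector and holomorphically to its interior, with $|F|\le1$. On the positive axis, $F$ is positive and nonincreasing.

Fix $t\ge t_0$. The map $\zeta\mapsto t(\sin\zeta)^\beta$ sends the strip $0\le\operatorname{Re}\zeta\le\pi/2$ into the sector, and it sends the line $\operatorname{Re}\zeta=\pi/2$ onto $[t,\infty)$. The three-lines theorem at $\zeta_0=\arcsin((t_0/t)^{1/\beta})$ gives

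$$F(t_0)\le F(t)^{2\zeta_0/\pi}.$$

With $\rho=Lt_0\in(0,1)$ we have $V(t_0)\le(1-\rho)e^{2\rho}\le e/2$. Using Lemma A.3(i) and $\zeta_0\ge(t_0/t)^{1/\beta}$, we obtain

$$-\log F(t)\le\frac{\pi e}4\Bigl(\frac t{t_0}\Bigr)^{1/\beta}\le3\Bigl(\frac t{t_0}\Bigr)^{1/\beta}.$$

Take $t=t_0(\frac18\log d)^\beta$, with $d_0\ge e^8$. Then $t_0\le t\le\frac18t_0\log d$ and $F(t)\ge d^{-3/8}$. Lemma A.3(ii) completes the proof. ∎

### B.8 Proof of Theorem 3.3

By enlarging $\Gamma$, we may assume that $\eta\le1/(8(1+\mathrm{Pe}))$. Then $t=\eta\sigma^{-2}\log d$ satisfies $t\le\frac18t_0\log d$.

For $a\in\mathbb C$, let $\theta_i^a$ solve (3) with $b$ replaced by $ab$ and with initial value $g_i$. This solution depends holomorphically on $a$. Proposition 3.1 gives

$$\frac d{ds}\|\theta_i^a\|_2^2\le\bigl(-\sigma^2+10L|\operatorname{Im}a|\bigr)\|\nabla\theta_i^a\|_2^2 .$$

The function $G(a)=\frac1d\sum_i\int\theta_i^a(t)^2\,du$ is therefore holomorphic and bounded by $1$ on the strip $\Omega=\{|\operatorname{Im}a|<1/(10\,\mathrm{Pe})\}$. It satisfies $G(0)=e^{-\sigma^2t}$. For $a\in[0,1]$ it equals $F(t)$ for the drift $af\in\mathcal F_d(L)$.

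By the Riesz decomposition, $-\log|G|$ is the sum of a nonnegative harmonic function and the Green functions $g_\Omega(\cdot,a_j)$ at the zeros $a_j$ of $G$. We claim that every term $\psi$ of this sum satisfies

$$\int_0^1\psi(a)\,da\le\Gamma'\psi(0),$$

with $\Gamma'$ depending only on $\Omega$.

Fix a connected open set $O\supset[0,1]$ with compact closure in $\Omega$. For the harmonic term, and for zeros outside $O$, the claim is Harnack's inequality on $O$. For $a_j\in O$, the integral $\int_0^1g_\Omega(a,a_j)\,da$ is uniformly bounded above, since the singularity is logarithmic. Also $g_\Omega(0,a_j)$ is bounded below by a positive constant. This proves the claim.

Summing the terms gives

$$\int_0^1-\log G(a)\,da\le\Gamma'\sigma^2t=\Gamma'\eta\log d .$$

If $t_{\rm mix}(af)<t$, then Lemma A.3(ii) forces $-\log G(a)>\frac12\log d$. By Markov's inequality, the set of such $a$ has measure at most $2\Gamma'\eta$. ∎
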